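# Task Replication for Reliable Vehicular Cloud: A Sharp Budget Threshold for Bounded Deadline Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Xu model task replication in a vehicular cloud as a contextual combinatorial bandit. Each task is sent to at most $B$ vehicles, replicas fail independently, and the failure probability is an unknown $\alpha$-Hölder function of a $D$-dimensional context. The exponent of their regret bound does not depend on $B$. This paper determines how far that bound can be improved when the oracle itself rarely misses a deadline. Let $d=D/\alpha$. Suppose that the traffic is fixed in advance, feedback is not delayed, and every task has an unidentified vehicle that never fails. For fixed $B$, the minimax expected number of missed deadlines in $T$ tasks is then $\Theta(T^{1-B/(d+1)})$ if $B<d+1$, and $\Theta(1)$ if $B\ge d+1$. For Lipschitz contexts, $D+1$ replicas therefore keep the expected misses bounded and $D$ replicas do not. At $B=d+1$ the answer becomes $\Theta(\log T)$ if the traffic may react to the scheduler. For zero replication cost, we also find the minimax regret, within a factor $O(\log^2T)$, for every bound on the oracle's misses and every fixed feedback delay.

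## I. Introduction

A vehicular cloud lets a roadside unit (RSU) run deadline-constrained tasks on passing vehicles. Since any one vehicle may return its result late, the RSU sends a task to several of them. The deadline is missed only if every replica fails. The vehicles change from task to task, so their reliability must be inferred from context such as speed and position.

Chen and Xu [1] formalize this problem and propose the algorithm DATE-V. With $d=D/\alpha$, its regret is $O(T^{(d+2)/(d+3)}\log T)$. Adaptive discretization later brought the worst-case exponent arbitrarily close to $(d+1)/(d+2)$ [2], which is optimal already for one replica [3]. Neither exponent involves the budget $B$. Yet replication is used to make misses rare, and in that regime an operator needs to know how many replicas it takes before learning stops costing deadlines.

A rough count suggests the answer. At accuracy $r$ there are about $r^{-d}$ unrelated regions of contexts. A region with failure probability $r$ is exposed after about $1/r$ tasks, and each of those tasks is lost with probability about $r^B$. Accuracy $r$ should therefore cost $r^{B-d-1}$ misses, which points to a threshold at $B=d+1$.

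The count does not decide the threshold case itself, which is an integer budget whenever contexts are Lipschitz. Three obstacles arise there. First, each of infinitely many accuracies appears to contribute a constant. Second, confidence intervals that hold for all regions at once cost a logarithm. Third, shorter tests occasionally reject a good region, which must then be re-examined at bounded total cost. Our contributions are the following. Throughout, replicas fail independently, the Hölder parameters are known, and $B$ is fixed.

1) We treat traffic that is fixed in advance and always contains a never-failing vehicle, with non-delayed feedback. We prove matching bounds $\Theta(T^{(1-B/(d+1))_+})$ on the expected misses, with no logarithmic loss, including at $B=d+1$. The algorithm does not know $T$, and its guarantee does not depend on the number of vehicles. We also give the order of the minimax regret when each replica has a cost $\eta\le1/2$.

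2) For zero replication cost, we drop the never-failing vehicle and allow delayed feedback. We determine the minimax regret within $O(\log^2T)$ as a function of the horizon, the delay and the oracle's misses. The delay term has its own threshold, at $B=d$.

3) We show that fixing the traffic in advance is essential at the threshold. If the traffic in 1) may react to the RSU, the minimax misses at $B=d+1$ are $\Theta(\log T)$, and they are bounded exactly when $B>d+1$.

Section II discusses earlier work and Section III sets up the model. Section IV gives the algorithms and results, Section V gives examples, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

Learning-based replication for vehicular systems is studied in [1] and [4]. Our model is that of [1]. The closest improvement of its regret bound is by Nika, Elahi and Tekin [2], in the tradition of adaptive partitions [3], [5]. Their analysis treats the reward as a general Lipschitz function of the qualities, so it does not exploit the fact that the miss probability is a product.

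The At-Least-One reward also appears in cascading bandits [6]. Vial et al. [7] show that the worst-case regret there is essentially independent of the list size, and that variance-aware confidence intervals attain it. Our second algorithm combines such intervals with an adaptive partition, and what is new about it is the analysis. Small-loss bounds for semi-bandits with additive losses are due to Neu [8].

Bounded regret is possible for a fixed finite arm set when the best mean and a gap are known [9]. It is also possible when several arms are probed and the benchmark is a single arm [10], [11]. Those constants grow with the number of arms, whereas every vehicle here may be new.

The closest threshold we know concerns noiseless online regression of Lipschitz functions. The cumulative $s$-th power error is bounded when $s$ exceeds the dimension and unbounded when $s$ is smaller; see Doron-Arad, Mehalel and Mossel [12]. That learner sees exact function values. Ours sees Bernoulli outcomes at the vehicles it chooses, and the power arises from replication. To our knowledge, the threshold $d+1$ and the behavior at it have not been established before.

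Delay is treated generally in [13], and for Lipschitz bandits on a fixed arm space in [14], [15]. We borrow interleaved copies from [13], decaying random exploration from [16], and the idea of keeping a sampling schedule independent of its outcomes from [17]. Our fixed-traffic lower bound uses the standard method of separated bumps [3].

## III. System Model

### A. Tasks, Vehicles and Feedback

Task $t$ arrives with a finite nonempty set $\mathcal V^t$ of vehicles. Each vehicle has an observed context in $\Phi=[0,1]^D$. The RSU selects $\mathcal A^t\subseteq\mathcal V^t$ with $|\mathcal A^t|\le B$.

Given the past, the selected replicas fail independently, and a replica with context $\phi$ fails with probability $f(\phi)$. The function $f:\Phi\to[0,1]$ is fixed and unknown; it is $1-\mu$ in the notation of [1]. We write $f(v)$ for its value at the context of vehicle $v$.

**Assumption 1 (Hölder Condition).** For known $L>0$ and $0<\alpha\le1$, all contexts satisfy $|f(\phi)-f(\phi')|\le L\|\phi-\phi'\|^\alpha$.

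The outcomes of all replicas of task $t$ can be used from task $t+\tau$ onward, where $\tau\ge1$ is a known integer. Thus $\tau=1$ is non-delayed feedback.

**Definition 1 (Traffic).** Traffic is *fixed* if the sets $\mathcal V^t$ and their contexts are chosen in advance. It is *reactive* if they may depend on earlier decisions and outcomes. In both cases they may depend on $f$. Traffic is *reliable* if every $\mathcal V^t$ contains a *perfect* vehicle, meaning one with $f(v)=0$.

The RSU is not told which vehicle is perfect, and its context may differ at every task.

### B. Problem Formulation

Task $t$ misses its deadline with probability $P_t=\prod_{v\in\mathcal A^t}f(v)$. Its expected reward is $1-P_t-\eta|\mathcal A^t|$, where $\eta\ge0$ is the cost of a replica. The regret $R(T)$ is the expected shortfall in total reward against an oracle that knows $f$, faces the same sets and has the same budget.

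Let $P_t^*$ be the least feasible miss probability for task $t$. We call $\sum_{t\le T}P_t^*$ the *oracle's misses*. For $\eta=0$,
$$R(T)=\mathbb E\sum_{t\le T}(P_t-P_t^*).$$
The oracle's misses vanish exactly when the traffic is reliable. In that case the right side is the expected number of missed deadlines.

Put $d=D/\alpha\ge1$ and $q=d+1$. The positive constants $c,C$, and those in $\Theta(\cdot)$, depend only on $D,\alpha,L,B$. "Minimax" refers to the best randomized algorithm against the worst $f$ and traffic in the stated class.

## IV. The Budget Threshold for Task Replication

For each level $j\ge0$, partition $\Phi$ into $2^{jD}$ dyadic hypercubes, called *cells*. Let
$$\bar L=\max\{1,LD^{\alpha/2}\},\qquad r_j=\bar L2^{-\alpha j}.$$
On a level-$j$ cell $p$, the function $f$ varies by at most $r_p:=r_j$.

### A. Sparse Retesting with Non-delayed Feedback

Algorithm 1 learns from at most one replica per task, called the *probe*. It ignores all other outcomes. Fix an integer $K\ge\max\{32,q,\bar L\}$.

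A cell $p$ takes tests numbered $k=0,1,2,\dots$ in succession. Test $k$ consists of
$$n_{p,k}=\lceil K(k+1)/r_p\rceil$$
probes, and it is *failed* if at least $8K(k+1)$ of them fail. We use the following terms.

- The *count* of a cell is the number of tests it has completed.
- A cell is *open* if it has completed a test and passed the most recent one.
- A cell is *retired* if it passed test 0. It takes no further tests and stays open. A cell that failed test 0 remains eligible for tests forever, even while it is open.
- A vehicle *visits* the cells containing its context, from level 0 down to and including the first cell that is not open. That cell is its *terminal* cell.
- The list $\mathcal L_{j,k}$ contains the vehicles of $\mathcal V^t$ that visit a non-retired level-$j$ cell of count $k$, in their order of appearance in $\mathcal V^t$.

Every vehicle belongs to at least one list, through its terminal cell.

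**Algorithm 1 (Sparse Retesting).** For each task:

1. Order the nonempty lists. Those of count 0 come first, by increasing level. The others follow by increasing $2^kr_j$, with ties broken by level.
2. Concatenate the lists, keeping only the first occurrence of each vehicle. Select the first $B$ vehicles in this *ranking*, or all of them if there are fewer.
3. Independently draw $\omega=(k,m,i)$, where $k\ge0$, $m\ge1$ and $1\le i\le B$, with probability $\pi_\omega=2^{-k-1-m}/B$.
4. Among the nonempty lists of count $k$, take the one with the $m$-th smallest level $j$. Its $i$-th vehicle is the probe. If this list or vehicle does not exist, there is no probe.
5. If the probe is not already selected, it replaces the $B$-th ranked vehicle. Send the replicas, and credit the probe's outcome to the current test of its level-$j$ cell.

Test 0 uses no logarithmic confidence factor, so good cells are sometimes rejected. Later tests repair these errors. They are affordable because a retest takes only one of the $B$ slots, and does so with probability decreasing geometrically in $k$.

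### B. Regret Analysis for Reliable Traffic

Define
$$G=T^{(1-B/(d+1))_+}.$$

**Proposition 1 (Budget Threshold).** *Let $\tau=1$. On every fixed reliable traffic, Algorithm 1 misses at most $CG$ of the first $T$ deadlines in expectation, for all $T$. Conversely, for every algorithm and every $T$, some $f$ and some fixed reliable traffic with $B+1$ vehicles per task force at least $cG$ expected misses.*

*Proof.* See Appendix A.

For $B\ge d+1$, Algorithm 1 thus almost surely misses only finitely many deadlines on an infinite task sequence.

**Corollary 1 (Cost and Delay).** *Consider fixed reliable traffic.*

*(i) For $\tau=1$ and $0\le\eta\le1/2$, the minimax regret is $\Theta(\min\{T^{d/(d+1)},\,G+\eta T\})$.*

*(ii) For $B\ge d+1$ and $1\le\tau\le T$, the minimax expected misses are $\Theta(\tau)$.*

*Proof.* See Appendix A.

The threshold for missed deadlines does not involve $\eta$. By part (i), however, it is visible in the regret only when replicas are cheap. For constant $\eta>0$, sending one replica attains the optimal order of regret.

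### C. Imperfect Vehicles and Delayed Feedback

Algorithm 2 maintains a partition of $\Phi$ into dyadic cells, called *leaves*. Each leaf $p$ carries an estimate $\hat f_p$. Given $\delta\in(0,1)$, set $\Lambda_j=3\log(2^{j(D+1)+2}/\delta)$.

**Algorithm 2 (Optimistic Refinement).** Start with the single leaf $\Phi$ and $\hat f_\Phi=0$.

1. Give a vehicle in leaf $p$ the index $\underline f(v)=\max\{0,\hat f_p-4r_p\}$. Select the $\min\{B,|\mathcal V^t|\}$ vehicles of smallest index.
2. A level-$j$ leaf $p$ records the first $n_p=\lceil\Lambda_j(\hat f_p+4r_p)/r_p^2\rceil$ replicas sent into it after its creation. Replicas of the same task are taken in a fixed order.
3. As soon as all these outcomes are available, replace $p$ by its children. Each child's estimate is the recorded failure frequency.

Define
$$H=\tau(T/\tau)^{(1-B/d)_+},\qquad \theta=\frac{d+1}{(d+2)\min\{B,d+1\}},\qquad \theta'=\frac1{\min\{B,d\}},$$
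and, for $M\ge0$,
$$\Gamma=(M+G)^{1-\theta}G^{\theta}+(M+H)^{1-\theta'}H^{\theta'}.$$

**Proposition 2 (Regret in Terms of the Oracle's Misses).** *Let $\eta=0$, $1\le\tau\le T$ and $0\le M\le T$.*

*(i) With $\delta=1/(2T)$, Algorithm 2 has $R(T)\le C\Gamma\log^2(eT)$ on all fixed or reactive traffic for which the oracle's misses are surely at most $M$.*

*(ii) Every algorithm, even one that knows $M$, has $R(T)\ge c\Gamma$ for some $f$ and some fixed traffic with $B+1$ vehicles per task and oracle's misses at most $M$.*

*Proof.* See Appendix B.

At $M=T$, the first term of $\Gamma$ is the known worst-case rate $T^{(d+1)/(d+2)}$. For smaller $M$, extra replicas reduce the first term until $B$ reaches $d+1$, and the second until $B$ reaches $d$. For $B\ge d+1$, the horizon disappears from $\Gamma$:
$$\Gamma=(M+1)^{(d+1)/(d+2)}+(M+\tau)^{1-1/d}\tau^{1/d}.$$

### D. Reactive Traffic

**Proposition 3 (Threshold for Reactive Traffic).** *Let $\tau=1$. On reactive reliable traffic, the minimax expected misses are*
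$$\Theta\!\left(T^{1-B/(d+1)}\log^{B/(d+1)}(eT)\right)\ \text{ if }B\le d+1,\qquad \Theta(1)\ \text{ if }B>d+1.$$

*Proof.* See Appendix C.

The lower bound uses a simple reaction. A vehicle leaves after serving one replica, and a perfect vehicle is supplied if none remains. It follows that no analysis that also covers reactive traffic can prove Proposition 1 at $B=d+1$.

## V. Examples

### A. DATE-V on Reliable Traffic

The bound of [1] is tight for DATE-V even on reliable traffic, whatever the fixed budget. Take $f(\phi)=\min\{1,L\phi_1^\alpha\}$ and $T$ large. DATE-V uses $\Theta(T^{d/(d+3)})$ hypercubes, and a constant fraction of them lie in $\{\phi_1\ge1/2\}$. After task $T/2$, it regards a hypercube as under-explored whenever its counter is at most $k_T=(T/2)^{2/(d+3)}\log(T/2)$.

Starting after task $T/2$, spend $\lfloor k_T/B\rfloor$ tasks on each of those hypercubes. Offer $B$ vehicles at its center and one at the origin. This takes $o(T)$ tasks. At all other tasks, offer only the origin.

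The $B$ imperfect vehicles are always under-explored, so DATE-V omits the perfect vehicle with probability at least $1/(B+1)$. It then misses with probability at least $c$. Its expected misses are therefore at least $cT^{(d+2)/(d+3)}\log T$.

### B. Impact of Budget

For $D=3$ and $\alpha=1$, the worst-case misses of DATE-V on reliable traffic have order $T^{5/6}\log T$ for every fixed $B$. The minimax orders, with $\tau=1$, are as follows.

| Budget | Fixed traffic | Reactive traffic |
|---|---|---|
| 1 | $T^{3/4}$ | $T^{3/4}\log^{1/4}T$ |
| 2 | $T^{1/2}$ | $T^{1/2}\log^{1/2}T$ |
| 3 | $T^{1/4}$ | $T^{1/4}\log^{3/4}T$ |
| 4 | $1$ | $\log T$ |
| 5 or more | $1$ | $1$ |

## VI. Conclusion

When a perfect vehicle is always present and the traffic is fixed, the expected misses can be kept bounded exactly when $B\ge1+D/\alpha$. Reactive traffic makes this inequality strict. The results rely on independent failures and known Hölder parameters, and the constants are not optimized. Closing the logarithmic gap in Proposition 2 remains open.

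## Appendix A: Proof of Proposition 1 and Corollary 1

For a cell $p$, let $u_p=\sup_pf/r_p$. If $p$ contains a zero of $f$, then $u_p\le1$. The first lemma shows that the different accuracies share a single budget, the volume of $\Phi$.

**Lemma 1 (Sum over Levels).** *Summing over all cells of all levels, $\sum_pr_p^du_p^qe^{-u_p}\le C$.*

*Proof.* Let $\psi(y)=\min\{y,1/y\}$, with $\psi(0)=0$. Fix a level-$j$ cell $p$ with $u=u_p>0$, and a maximizer of $f$ on its closure. The points of $p$ within sup-distance $2^{-j}(u/2)^{1/\alpha}$ of this maximizer satisfy $u/2\le f/r_j\le u$, so $\psi(f/r_j)\ge\psi(u)/2$ there. Their volume is at least $2^{-jD}\min\{1,u/2\}^d$.

We have $r_j^d=\bar L^d2^{-jD}$ and $u^qe^{-u}\le C\psi(u)\min\{1,u/2\}^d$. Hence
$$r_p^du_p^qe^{-u_p}\le C\int_p\psi(f(\phi)/r_j)\,d\phi.$$
The whole sum is therefore at most $C\int_\Phi\sum_j\psi(f(\phi)/r_j)\,d\phi$. The $r_j$ are geometric, so the inner sum is bounded uniformly in $\phi$. ∎

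In Lemmas 2–4, we run Algorithm 1 on fixed reliable traffic. Choose in advance a perfect vehicle $z_t\in\mathcal V^t$ for each $t$.

Attach $n_{p,k}$ independent uniform variables on $[0,1]$ to each test $(p,k)$. Each successive probe of that test uses the next variable, and it fails if the variable is below $f$ at the probe's context. Other replicas use separate randomness.

Let $F_{p,k}$ be the event that at least $8K(k+1)$ variables of the test are below $\sup_pf$. A failed test implies this event. We have $n_{p,k}\le2K(k+1)/r_p$, and $\Pr\{\mathrm{Bin}(n,x)\ge m\}\le(enx/m)^m$. Consequently, if $u_p\le1$,
$$\Pr\{F_{p,k}\}\le(eu_p/4)^{8K(k+1)}\le u_p^q\,e^{-3K(k+1)}.\tag{1}$$
In particular, $\Pr\{F_{p,0}\}\le u_p^q$ for every cell, this being trivial when $u_p>1$.

Call $\omega=(k,m,i)$ *valid* at task $t$ if drawing it would produce a probe. Write $v_\omega$ for that vehicle, $p_\omega$ for the cell credited, and $k_\omega=k$. Define
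$$w(p,0)=(u_pr_p)^q,\qquad w(p,k)=2^{-k/2}r_p^qe^{3u_p}\quad(k\ge1),$$
$$W_t=\sum_{\omega\text{ valid}}\pi_\omega\,w(p_\omega,k_\omega).$$

**Lemma 2 (Total Price of Testing).** $\mathbb E\sum_tW_t\le C$.

*Proof.* Given the past, $\omega$ is drawn with probability $\pi_\omega$. Test $(p,k)$ receives at most $n_{p,k}$ probes. Thus
$$\mathbb E\sum_tW_t\le\sum_{p,k}n_{p,k}\,w(p,k)\Pr\{\text{test }(p,k)\text{ receives a probe}\}.\tag{2}$$

Let $O_p$ be the event that, for some $k$, fewer than $8K(k+1)$ variables of test $(p,k)$ are below $\inf_pf$. The cell $p$ can be open only on $O_p$. For a given $k$, the number $N$ of such variables is binomial with mean at least $K(k+1)(u_p-1)$. Since $\mathbb Ee^{-N}\le e^{-\mathbb EN/2}$, Markov's inequality gives, for $u_p\ge34$,
$$\Pr\{N<8K(k+1)\}\le e^{K(k+1)(8-(u_p-1)/2)}\le e^{-K(k+1)u_p/4}.$$
Summing over $k$, and enlarging $C$ to cover $u_p<34$, we get $\Pr\{O_p\}\le Ce^{-Ku_p/4}$ for every cell.

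A cell $p$ with parent $p'$ is probed only on $O_{p'}$. Since $u_{p'}\ge u_p/2$ and $K\ge32$, this event has probability at most $Ce^{-4u_p}$. A test with $k\ge1$ also requires $F_{p,0}$, which is independent of $O_{p'}$. It therefore receives a probe with probability at most $Cu_p^qe^{-4u_p}$. Both bounds also hold at the root, where $u_p\le1$.

The contribution of $p$ to (2) is at most
$$Cr_p^du_p^q\Big(e^{-4u_p}+e^{-u_p}\sum_{k\ge1}(k+1)2^{-k/2}\Big)\le Cr_p^du_p^qe^{-u_p}.$$
Lemma 1 completes the proof. ∎

We next define three quantities, all determined before $\omega$ is drawn.

- $X_t$ is the largest $f(v)$ over those of the first $B$ ranked vehicles that precede $z_t$. It is 0 if there are none.
- $Y_t=\sum_{\omega\text{ valid}}\pi_\omega f(v_\omega)$.
- $Z_t=2^kr_j$ if the terminal cell of $z_t$ has level $j$ and count $k\ge1$. If that count is 0, then $Z_t=0$.

**Lemma 3 (One Task).** *Given the past, task $t$ misses its deadline with probability at most $(X_t+Y_t)^B$. Moreover, $Y_t^q\le CW_t$ and $X_t^q\le CW_t+Z_t^q$.*

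*Proof.* There is no miss if $|\mathcal V^t|\le B$, or if $z_t$ is among the first $B-1$ ranked vehicles. Otherwise those $B-1$ vehicles are selected and have $f\le X_t$. The remaining selected vehicle either has $f\le X_t$ or is the probe. The miss probability is thus at most $X_t^{B-1}(X_t+Y_t)$.

By Hölder's inequality, with sums over valid $\omega$,
$$Y_t^q\le\Big(\sum_\omega\pi_\omega2^{-k_\omega/2}f(v_\omega)^q\Big)\Big(\sum_\omega\pi_\omega2^{k_\omega/(2d)}\Big)^{d}.$$
The second factor is bounded because $d\ge1$. The first is at most $CW_t$, because $f\le u_pr_p$ on $p$ and $u^q\le Ce^{3u}$.

To bound $X_t$, suppose it is positive and let $v$ attain it. Let $\mathcal L_{j,k}$ be the first list containing $v$, and let $p$ be the level-$j$ cell of $v$. Every earlier member of this list is ranked before $v$, so the position $i$ of $v$ in it is at most $B$. Hence $v=v_\omega$ and $p=p_\omega$ for a valid $\omega=(k,m,i)$. Put $u=u_p$, so that $X_t\le ur_j$. There are four cases.

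*Case 1: $k=0$.* A visited cell of count 0 is terminal, so the lists of count 0 are disjoint. The $m-1$ preceding ones each place a vehicle before $v$, which gives $m\le B$. Thus $\pi_\omega\ge c$ and $W_t\ge c(ur_j)^q$.

*Case 2: $k\ge1$ and $u\le k$.* Since $v$ precedes $z_t$, no list before $\mathcal L_{j,k}$ contains $z_t$. The terminal cell of $z_t$ therefore has positive count, and $Z_t\ge2^kr_j\ge ur_j$.

*Case 3: $1\le k<u$ and $m\le2u$.* The term of $\omega$ gives
$$W_t\ge c\,2^{-3k/2-m}e^{3u}r_j^q\ge c\,2^{-7u/2}e^{3u}r_j^q\ge c\,e^{u/2}r_j^q\ge c(ur_j)^q.$$

*Case 4: $1\le k<u$ and $m>2u$.* The triple $(k,1,1)$ is valid, and its cell has level $j'\le j-m+1$. Since $\alpha q\ge1$, we have $r_{j'}^q\ge2^{m-1}r_j^q$. The term of this triple gives
$$W_t\ge c\,2^{-3k/2+m}r_j^q\ge c\,2^{u/2}r_j^q\ge c(ur_j)^q.\qquad∎$$

The next lemma is the step that needs fixed traffic.

**Lemma 4 (Wrong Rejections).** $\mathbb EZ_t^q\le C\,\mathbb EW_t$.

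*Proof.* Let $p_j$ be the level-$j$ cell containing the context of $z_t$. This cell is deterministic, and $u_{p_j}\le1$. For $k\ge1$, let $E_{j,k}$ be the event that $z_t\in\mathcal L_{j,k}$ at task $t$.

Let $\mathcal G_j$ be the $\sigma$-field generated by all draws $\omega$, all test variables at levels less than $j$, and the variables of test 0 at level $j$. We claim that at every task, the lists at levels up to $j$ are $\mathcal G_j$-measurable.

To see this, track the full state of all cells at levels less than $j$. For each level-$j$ cell, track only its number of probes and its outcomes in test 0. Test lengths are deterministic, so these data determine counts and retirement at level $j$. They therefore determine all lists at levels up to $j$. Step 4 of the algorithm counts lists by increasing level, so these lists and $\omega$ determine whether a cell of level at most $j$ is probed, and with which vehicle. A probe is always sent. The tracked data at the next task are thus $\mathcal G_j$-measurable, and the claim follows by induction.

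If $p_j$ is terminal for $z_t$ and has count $k\ge1$, then both $E_{j,k}$ and $F_{p_j,k-1}$ occur. For $k\ge2$, the claim makes these events independent, and (1) applies. For $k=1$ we use $E_{j,1}$ alone. Since $K\ge q$,
$$\mathbb EZ_t^q\le\sum_{k\ge1}\sum_j(2^kr_j)^qe^{-3K(k-1)}\Pr\{E_{j,k}\}\le C\,\mathbb E\sum_{k\ge1}4^{-k}\sum_jr_j^q\mathbf 1\{E_{j,k}\}.$$

Fix $k$ and suppose that some $E_{j,k}$ occurs. Then $\omega=(k,1,1)$ is valid, and the level of $p_\omega$ is at most every such $j$. Summing the geometric series gives
$$4^{-k}\sum_jr_j^q\mathbf 1\{E_{j,k}\}\le C4^{-k}r_{p_\omega}^q\le C\pi_\omega w(p_\omega,k).$$
The sum of these terms over $k$ is at most $CW_t$. ∎

The last lemma supplies all our lower bounds for fixed traffic.

**Lemma 5 (Hard Instances).** *Let $\eta=0$. Suppose that the reals $S,a,g$ satisfy*
$$1\le S\le T,\qquad 0<g\le a\le1,\qquad Sg^d\le\max\{\tau,a/g^2\}.$$
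*For every algorithm, there are an $f$ and a fixed traffic with $B+1$ vehicles per task such that the oracle's misses are at most $Sa^{B-1}(a-g)$ and $R(T)\ge cSa^{B-1}g$.*

*Proof.* Set $n=\lceil\lfloor S\rfloor g^d\rceil$ and $N=\lfloor\lfloor S\rfloor/n\rfloor$. Then $1\le N\le g^{-d}$ and $S/4\le Nn\le S$. Also, either $n\le\tau$ or $n\le2a/g^2$. Put
$$c_0=\frac{\min\{L,1\}}{8(B+1)^2},\qquad h=c_0a,\qquad r=c_0g.$$

Choose $(B+1)N$ grid points in $[1/2,1]^D$ at pairwise distances at least $s=\frac12((B+1)N)^{-1/D}$. Then $Ls^\alpha\ge r$ and $L2^{-\alpha}\ge h$. Split the points into $N$ groups of size $B+1$. Independently choose a uniformly random point $x_i$ from each group $i$, and let
$$f(\phi)=\min\Big\{h,\ L\|\phi\|^\alpha,\ \min_i\big(h-r+L\|\phi-x_i\|^\alpha\big)\Big\}.$$
This function satisfies Assumption 1. It equals $h-r$ at each $x_i$, $h$ at the other chosen grid points, and 0 at the origin.

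Offer group $i$ during the $i$-th block of $n$ tasks. At the remaining tasks, offer $B+1$ vehicles at the origin. The oracle's misses are $Nnh^{B-1}(h-r)\le Sa^{B-1}(a-g)$. A decision in block $i$ that omits $x_i$ has regret at least $h^{B-1}r$.

Fix a task in block $i$ and condition on the choices in the other groups. Let $Q_x$ be the law of the decision when $x_i=x$. Let $Q_0$ be its law when all vehicles of block $i$ fail with probability $h$.

If $n\le\tau$, no outcome of the block is available, so $Q_x=Q_0$. Otherwise, the chain rule gives
$$\mathrm{KL}(Q_x\|Q_0)\le\frac{nr^2}{h(1-h)}\le4c_0.$$
In both cases, Pinsker's inequality bounds the total variation distance by $1/(2(B+1))$.

Every decision omits at least one of the $B+1$ vehicles. Averaging over $x_i$, the decision therefore omits $x_i$ with probability at least $1/(2(B+1))$. The average regret is at least $Nnh^{B-1}r/(2(B+1))$, and some choice of the $x_i$ attains this average. ∎

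**Proof of Proposition 1.** Lemmas 2–4 give $\sum_t\mathbb E(X_t+Y_t)^q\le C$. Let $b=\min\{B,q\}$. By Lemma 3 and Hölder's inequality, the expected misses are at most
$$\sum_{t\le T}\mathbb E\min\{1,X_t+Y_t\}^B\le T^{1-b/q}\Big(\sum_{t\le T}\mathbb E(X_t+Y_t)^q\Big)^{b/q}\le CG.$$

For the lower bound, use Lemma 5 with $a=g$, which makes the traffic reliable. Take $(S,g)=(T,T^{-1/q})$ if $B\le q$, and $(S,g)=(1,1)$ otherwise. ∎

**Proof of Corollary 1.** (i) It is optimal for the oracle to send one replica, to a perfect vehicle. Algorithm 1 therefore has regret at most $CT^{d/q}$ when run with budget 1, and at most $CG+\eta(B-1)T$ when run with budget $B$.

For the lower bound, use the instances of Lemma 5 with $a=g$. A decision omitting $x_i$ has regret at least $1/2$ if it is empty, $h$ if it has one replica, and at least $h^B+\eta$ otherwise. Hence $R(T)\ge cS\min\{g,g^B+\eta\}$. The two choices of $(S,g)$ above give the bounds $c\min\{T^{d/q},T^{1-B/q}+\eta T\}$ and $c$, which together prove the claim.

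(ii) Run a separate copy of Algorithm 1 on each residue class of tasks modulo $\tau$. Each copy sees fixed reliable traffic with non-delayed feedback, so the total is at most $C\tau$. Lemma 5 with $(S,a,g)=(\tau,1,1)$ gives the lower bound. ∎

## Appendix B: Proof of Proposition 2

**Lemma 6 (Valid Estimates).** *With probability at least $1-\delta$, every leaf $p$ ever created by Algorithm 2 satisfies $|\hat f_p-f(\phi)|\le4r_p$ for all $\phi\in p$.*

*Proof.* We use Freedman's inequality [18] in the following form. If $n$ martingale differences are bounded by 1 in absolute value and have conditional variances at most $\sigma^2$, their average exceeds $r$ in absolute value with probability at most $2\exp(-nr^2/(2\sigma^2+2r/3))$.

The root is valid because $r_0\ge1$. Condition on the creation of a valid level-$j$ leaf $p$. Its recorded failure indicators, centered and taken in dispatch order, are martingale differences. We pad them with zeros if the sample is never completed. Their conditional variances are at most $\hat f_p+4r_p$.

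Except with probability $2e^{-\Lambda_j/3}$, a completed sample therefore has failure frequency within $r_p$ of an average of values of $f$ on $p$. The frequency is then within $2r_p\le4r_{j+1}$ of every value of $f$ on $p$, so the children are valid. Finally, $\sum_j2^{jD}\cdot2e^{-\Lambda_j/3}=\delta$. ∎

**Proof of part (i).** Work on the event of Lemma 6. Its complement contributes at most $\delta T=1/2$ to the regret. A vehicle in leaf $p$ then satisfies
$$\underline f(v)\le f(v)\le\underline f(v)+8r_p.$$
Put $\ell=\log(eT)$. A leaf is split only after $n_p\ge1/r_p$ replicas, and at most $BT$ replicas are sent. Hence only $C\ell$ levels occur, and $\Lambda_j\le C\ell$ on each of them.

*Regret of one task.* Consider a task with $P_t>P_t^*$, so that $|\mathcal V^t|>B$. Let $v$ be a selected vehicle with the largest failure probability $h_t>0$. *Charge* the task to the leaf $p$ of $v$, and put $\rho_t=\min\{h_t,8r_p\}$.

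Every unselected vehicle $z$ has $f(z)\ge\underline f(z)\ge\underline f(v)\ge h_t-\rho_t$. An optimal set is obtained by exchanging at most $B$ selected vehicles for unselected ones. Thus $P_t^*\ge P_t(1-\rho_t/h_t)^B$, and
$$P_t-P_t^*\le BP_t\,\rho_t/h_t,\qquad P_t\le h_t^B.\tag{3}$$

*Counting.* Call the first $n_p$ tasks charged to $p$ *early*, and any others *late*. Each charged task sends a replica into $p$, so fewer than $\tau$ tasks charged to $p$ are late.

A task charged to $p$ satisfies $n_p\le C\ell(h_t+r_p)/r_p^2$. Treating $h_t\ge r_p$ and $h_t<r_p$ separately, we obtain
$$\frac{\rho_t^{d+2}}{h_t}\le\frac{Cr_p^{d+2}}{h_t+r_p}\le\frac{C\ell\,r_p^d}{n_p}.$$
On each level, $\sum_pr_p^d=\bar L^d$. Therefore
$$\sum_{\text{early}}\rho_t^{d+2}/h_t\le C\ell^2,\qquad\sum_{\text{late}}\rho_t^d\le C\tau\ell.\tag{4}$$

*Summation.* Let $b=\min\{B,q\}$ and $b'=\min\{B,d\}$. By (3), (4) and Hölder's inequality,
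$$\sum_{\text{early}}P_t(\rho_t/h_t)^{1/\theta}\le\sum_{\text{early}}(\rho_t^{d+2}/h_t)^{b/q}\le CG\ell^2,$$
$$\sum_{\text{late}}P_t(\rho_t/h_t)^{1/\theta'}\le\sum_{\text{late}}\rho_t^{b'}\le CH\ell.$$

Let $\hat R=\sum_t(P_t-P_t^*)$, so that $\sum_tP_t\le M+\hat R$. Summing (3) and applying Hölder's inequality with weights $P_t$ gives
$$\hat R\le C(M+\hat R)^{1-\theta}(G\ell^2)^\theta+C(M+\hat R)^{1-\theta'}(H\ell)^{\theta'}.$$
If $\hat R\le M$, the right side is at most $C\Gamma\ell^2$. Otherwise $M+\hat R\le2\hat R$, and one of the two terms is at least $\hat R/2$. Solving gives $\hat R\le C\max\{G\ell^2,H\ell\}\le C\Gamma\ell^2$. ∎

**Proof of part (ii).** Up to a constant, $\Gamma$ is the largest applicable target in the table below. Apply Lemma 5 with the listed parameters.

| Target | Budget | $S$ | $a$ | $g$ |
|---|---|---|---|---|
| $G$ | $B\le q$ | $T$ | $T^{-1/q}$ | $a$ |
| $G$ | $B>q$ | $1$ | $1$ | $1$ |
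| $M^{1-\theta}G^\theta$, if $M\ge G$ | $B\le q$ | $T$ | $(M/T)^{1/B}$ | $(a/T)^{1/(d+2)}$ |
| $M^{1-\theta}G^\theta$, if $M\ge G$ | $B>q$ | $M$ | $1$ | $M^{-1/(d+2)}$ |
| $H$ | $B\le d$ | $T$ | $(\tau/T)^{1/d}$ | $a$ |
| $H$ | $B>d$ | $\tau$ | $1$ | $1$ |
| $M^{1-\theta'}H^{\theta'}$, if $M\ge H$ | $B\le d$ | $T$ | $(M/T)^{1/B}$ | $(\tau/T)^{1/d}$ |
| $M^{1-\theta'}H^{\theta'}$, if $M\ge H$ | $B>d$ | $M$ | $1$ | $(\tau/M)^{1/d}$ |

The first four rows have $Sg^d=a/g^2$, and the last four have $Sg^d=\tau$. In the rows for $G$ and $H$, we have $a=g$, so the oracle's misses vanish. In the other rows, the stated condition on $M$ gives $g\le a$, and the oracle's misses are at most $Sa^B=M$. In every row, $Sa^{B-1}g$ equals the target. ∎

## Appendix C: Proof of Proposition 3

**Upper bounds.** Run Algorithm 2 and work on the event of Lemma 6. Charge tasks to leaves as in Appendix B. If $P_t>0$, a perfect vehicle was omitted. Its index is 0, so every selected vehicle also has index 0.

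The charged leaf thus satisfies $h_t\le8r_p$, which gives $u_p\le9$ and $n_p\le C\Lambda_j/r_p$. Since $\tau=1$, at most $n_p$ tasks are charged to $p$. For every $\beta>0$, it follows that
$$\sum_{t:\,P_t>0}h_t^\beta\le C\sum_j\Lambda_j\sum_{p\text{ at level }j:\ u_p\le9}r_p^{\beta-1}u_p^\beta,\tag{5}$$
where $j$ ranges over the levels that occur.

If $B\le q$, take $\delta=1/(2T)$ and $\beta=q$. Lemma 1 bounds (5) by $C\log(eT)$. Since $P_t\le h_t^B$, Hölder's inequality gives the stated rate.

If $B>q$, take $\delta=1/4$ and $\beta=B$. Then (5) is at most $C\sum_j\Lambda_jr_j^{B-q}\le C_1$, for a constant $C_1$ independent of $T$. So with probability at least $3/4$, the running sum of the $P_t$ never exceeds $C_1$.

Each $P_t$ is determined before the outcomes of task $t$ are drawn. Hence the expected number of misses at tasks where the running sum is at most $C_1$ is itself at most $C_1$. By Markov's inequality, a run ever reaches $m=\lceil4C_1\rceil$ misses with probability at most $1/2$.

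Restart the algorithm whenever a run reaches $m$ misses. The same bound applies to each run conditionally on the past. The expected number of runs is at most 2, so the expected misses are at most $2m$.

**Lower bounds.** Proposition 1 covers $B>q$ and all bounded values of $T$. It remains to treat $B\le q$ and large $T$.

*The failure function.* For a large integer $N$, set
$$s=\frac{N^{-1/D}}8,\qquad\varepsilon=Ls^\alpha,\qquad n=\Big\lfloor\frac1{100\varepsilon}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log N}8\Big\rfloor,\qquad Q=\Big\lfloor\frac{Nn}{2B}\Big\rfloor.$$
Choose $a_1,\dots,a_N\in[1/2,1]^D$ at pairwise distances at least $4s$. *Site* $i$ consists of the points $x_{i,k}=a_i-(ks/J,0,\dots,0)$ for $1\le k\le J$.

Give the sites independent types $\sigma_i$. Each type $k\in\{1,\dots,J\}$ has probability $N^{-1/2}$, and type 0 has the remaining probability. Let $\mathcal Z$ consist of the origin and the points $x_{i,\sigma_i}$ with $\sigma_i\ne0$. Define
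$$f(\phi)=\varepsilon\min\{1,\operatorname{dist}(\phi,\mathcal Z)/s\}.$$
Assumption 1 holds because $\min\{1,y\}\le y^\alpha$ for $y\ge0$. At a site of type 0, $f(x_{i,l})=\varepsilon$ for all $l$. At a site of type $k\ge1$, $f(x_{i,l})=\varepsilon|l-k|/J$.

*The traffic.* There are $J$ phases of $Q$ tasks each. Phase $k$ begins with a fresh pool of $n$ vehicles at each point $x_{i,k}$. A vehicle leaves once it has served a replica, and unused vehicles leave when the phase ends.

If a task ever finds no perfect vehicle in the pool, a *rescue* occurs: that task and all later ones are offered only a vehicle at the origin. The same offer is made after phase $J$. The traffic is therefore always reliable.

*A rescue is unlikely.* Analyze the process with the rescue disabled, which agrees with the real process until a rescue occurs. Draw the outcomes of all $Jn$ vehicles of site $i$ in advance, and call this table $\xi_i$. The pairs $(\sigma_i,\xi_i)$ are independent across sites. The whole process is a function of the tables and the algorithm's random seed.

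Fix $k\ge1$. Call site $i$ *doubtful* if
$$\Pr\{\sigma_i=k\mid\xi_i\}\ge N^{-3/4}/100.$$
Let $\nu_l$ be the law of a table given type $l$, and let $\nu$ be its unconditional law. Let $U_l$ be the number of failures in row $l$ of the table. Under $\nu_0$ we have $\mathbb EU_l\le0.01$. By Markov's inequality, each of the following events has $\nu_0$-probability at least $0.99$:
$$U_k=0,\qquad\sum_{l\ne k}U_l\log\frac J{|l-k|}\le2J,\qquad\frac{\nu(\xi_i)}{\nu_0(\xi_i)}\le100.$$
The second event uses $\sum_{m=1}^J\log(J/m)\le J$.

On the first two events,
$$\frac{\nu_k(\xi_i)}{\nu_0(\xi_i)}\ge\prod_{l\ne k}\Big(\frac{|l-k|}J\Big)^{U_l}\ge e^{-2J}\ge N^{-1/4},$$
because successes contribute factors of at least 1. Together with the third event, Bayes' rule shows that the site is doubtful. Type 0 has probability $1-o(1)$, so each site is doubtful with probability at least $0.9$ for large $N$. By Hoeffding's inequality, at least $3N/4$ sites are doubtful, except with probability $e^{-cN}$.

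Phase $k$ uses at most $Nn/2$ vehicles, so it empties at most $N/2$ sites. At least $N/4$ doubtful sites therefore keep a vehicle throughout the phase. Given all tables and the seed, these sites are determined and their types are independent. The probability that none has type $k$ is at most $\exp(-N^{1/4}/400)$. If one does, a perfect vehicle is present throughout the phase. A union bound over the $J$ phases shows that a rescue has probability $o(1)$.

*Counting misses.* Over all phases, the expected number of vehicles at sites of nonzero type is $J^2n\sqrt N=o(JQ)$. Each is used at most once. Before a rescue, any task of the $J$ phases that uses none of them has $P_t\ge\varepsilon^B$. The expected misses are thus at least $(1-o(1))JQ\varepsilon^B$.

Finally, choose the largest $N$ with $JQ\le T$. Since $JQ=\Theta(N^{1+1/d}\log N)$ and $\varepsilon=\Theta(N^{-1/d})$, we have
$$JQ=\Theta(T),\qquad\varepsilon=\Theta\big((\log T/T)^{1/q}\big).$$
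The expected misses are at least $cT(\log T/T)^{B/q}$. Some fixed assignment of types attains this average. ∎
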